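# THE SIZE OF SPATIAL BRANCHING TREES FOR CHANCE-CONSTRAINED PROBLEMS WITH INTEGER RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the decomposition algorithm of Lodi, Malaguti, Monaci, Nannicini and Paronuzzi, which cuts off a master solution lying farther than $\epsilon$ from the convex hull of a scenario set, and otherwise branches at that solution. We fix the number $n$ of first-stage variables, and assume a bounded domain, a fixed list of enforced scenarios, exact projection cuts, and vertex solutions of the master. For $n\le2$ the tree has size polynomial in $1/\epsilon$. For $n\ge3$ its worst-case size is $2^{\Theta(\epsilon^{-n/2})}$. This size is attained under the look-ahead branching rule proposed with the algorithm, when ties in the master are broken unfavorably. On other instances, that rule creates $2^{\Omega(\epsilon^{-n/3})}$ nodes however ties are broken. Refusing to branch close to a bound reduces the worst case to $\Theta(\epsilon^{-n})$, with feasibility tolerance $(\sqrt n+1)\epsilon$, and no choice of branching variables has a better worst case.

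**Key words.** Chance constraints; Integer recourse; Spatial branching; Strong branching; Worst-case complexity

**AMS subject classifications.** 90C15, 90C26, 90C57, 90C60

## 1. Introduction

Consider the problem

$$\min\{cx:\ \Pr(x\in C(\omega))\ge1-\alpha,\ x\in X\},\tag{CCP}$$

where $X\subset\mathbb R^n$, the random variable $\omega$ has finite support, and $C(\omega)$ is the set of first-stage decisions that admit a mixed-integer recourse action. When the sets $C(\omega)$ are polyhedra, it is enough to branch on the choice of scenarios and to generate cuts [11]. Integer recourse makes these sets nonconvex.

Lodi et al. [10] handle this case by alternating two operations. If the master solution $\hat x$ is farther than $\epsilon$ from the convex hull of a scenario set, restricted to the current box, they cut it off. Otherwise, unless $\hat x$ is acceptable, they split the box at $\hat x$. Their convergence theorem allows branching on any variable that is not at a bound. Their implementation looks ahead, and prefers a variable that makes $\hat x$ separable in the children. This rule is the most valuable enhancement in their experiments.

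The convergence argument of [10] counts the $\epsilon$-balls eliminated along a path, which suggests a bound of $2^{O(\epsilon^{-n})}$ nodes. Yet the whole domain is covered by $O(\epsilon^{-n})$ such balls. We ask whether the exponential is real: *in fixed dimension, how large can the tree be as a function of $\epsilon$?*

Branching at the solution of the relaxation goes back to Falk and Soland [7], and solvers commonly keep the branching point away from the bounds [2]. Estimates of spatial tree size in terms of a tolerance, as in the literature on the cluster problem [5], count boxes that shrink in every direction, so they do not apply to the rule above. In integer programming, strong branching can be exponentially worse than the best tree [3], and a single cut can enlarge its tree exponentially [13]. These are the closest lower bounds known to us, and both let the number of branching variables grow. Spatial strong branching is studied computationally in [4, 8].

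We show that three branching variables suffice for exponential growth, and determine the exponent. In the model of Section 2, the worst-case size is $2^{\Theta(\epsilon^{-n/2})}$ for each fixed $n\ge3$, and it is polynomial for $n\le2$. The lower bound holds under the look-ahead rule, and uses ties in the master. Without any control of ties we obtain $2^{\Omega(\epsilon^{-n/3})}$. The instances depend on $\epsilon$. They have polynomially many scenarios, each with a bounded number of variables and constraints, and other branching choices solve them with $2^n-1$ nodes.

Section 2 specifies the algorithm and proves the upper bounds. Section 3 constructs the instances and states the main theorem. Section 4 analyzes a safeguard, and Section 5 lists open questions.

## 2. The algorithm and upper bounds

We study the spatial part of the search. The enforced scenario sets $C_k$ are therefore fixed, as happens when $\alpha=0$, or below a node at which all scenario indicators are fixed. We make the following assumptions:

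1. $X$ is a polytope contained in a root box, which is contained in $[-1,1]^n$;
2. the sets $C_k$ are closed, and projections onto the convex hulls below are computed exactly.

For mixed-integer linear sets, exact projection is a finite procedure [10, Proposition 2.4]. Distances are Euclidean, and a point is *$\epsilon$-feasible* if it is within $\epsilon$ of every $C_k$. Asymptotic notation refers to $\epsilon\to0$, with constants depending only on the dimension.

A node consists of a box $B$ and a polytope $R\subseteq X\cap B$. At the root, $R=X$.

**Algorithm 2.1** (processing of a node).

1. Close the node if $R$ is empty or cannot improve on the incumbent. At the start of the run and after every cut, let $\hat x$ be a vertex of $R$ minimizing $cx$. A child starts with the point $\hat x$ of its parent.
2. Find the first $k$, if any, such that $\operatorname{dist}(\hat x,\operatorname{Conv}(C_k\cap B))>\epsilon$. If this hull is empty, close the node. Otherwise let $\bar x$ be the projection of $\hat x$ onto it, add $(\hat x-\bar x)^\top(x-\bar x)\le0$ to $R$, and return to step 1.
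3. Call $x_j$ a *candidate* if $\hat x_j$ is not at a bound of $B$. If $\hat x$ is $\epsilon$-feasible, or there is no candidate, update the incumbent and close the node.
4. Choose a candidate and create the children $x_j\le\hat x_j$ and $x_j\ge\hat x_j$.

This is [10, Algorithm 2.1] with fixed indicators, together with a convention for the case without candidates. In that case $\hat x$ is $\sqrt n\,\epsilon$-feasible, by the proof of Proposition 4.1. The cuts that [10] derives from continuous relaxations do not affect our results: the upper-bound proofs apply to them unchanged, and our instances can be formulated so that none is generated. We do not model the cut pool, scenario reordering or primal heuristics of that implementation.

A candidate is *effective* if there are a scenario with $\operatorname{dist}(\hat x,C_k)>\epsilon$ and a child box $B'$ such that $\operatorname{dist}(\hat x,\operatorname{Conv}(C_k\cap B'))>\epsilon$. A *look-ahead rule* chooses an effective candidate whenever there is one. The rule of [10, Section 3.1] is of this kind.

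### 2.1. General dimension

The first lemma uses the standard device of enlarging a convex set by a ball; compare [6].

**Lemma 2.1.** *Let $K_0\supseteq\dots\supseteq K_L$ be nonempty compact convex subsets of $[-1,1]^d$, and let $0<\delta\le1$. If each $K_{i-1}$ contains a point $x^i$ at distance at least $\delta$ from $K_i$, then $L=O(\delta^{-(d+1)/2})$.*

*Proof.* Take a unit vector $u$ with $u^\top x^i\ge\max_{x\in K_i}u^\top x+\delta$. The cap $\{x^i+v:\|v\|\le1,\ u^\top v>1-\delta\}$ lies in the unit neighborhood of $K_{i-1}$ and misses that of $K_i$. The $L$ caps are therefore disjoint subsets of $[-2,2]^d$. Each has volume $\Omega(\delta^{(d+1)/2})$. ∎

**Proposition 2.2.** *Every tree of Algorithm 2.1 has depth $O(\epsilon^{-(n+1)/2})$ and at most $2^{O(\epsilon^{-n/2})}$ nodes.*

*Proof.* Lemma 2.1 bounds the number of cuts on a path. Between two cuts $\hat x$ does not move, and each branching puts one more of its coordinates at a bound. Hence at most $n$ branchings occur between cuts, which gives the depth bound.

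Put $\eta=\epsilon/10$, and call a node *wide* if all sides of its box have length at least $\eta$. The wide nodes form a subtree whose leaves have boxes with disjoint interiors. This subtree has $O(\epsilon^{-n})$ leaves and, by the depth bound, polynomially many nodes.

Below any other node, some fixed coordinate ranges over less than $\eta$. After deleting that coordinate, each point that is cut off is still at distance at least $\epsilon/2$ from the projection of the new polytope. Lemma 2.1 in dimension $n-1$ bounds the depth of the subtree by $O(\epsilon^{-n/2})$. There are polynomially many maximal subtrees of this kind. ∎

### 2.2. Two first-stage variables

**Proposition 2.3.** *If $n\le2$, every tree of Algorithm 2.1 has $\epsilon^{-O(1)}$ nodes.*

*Proof.* If all sides of a box are shorter than $\eta$, no cut is generated in it, and the node has $O(1)$ descendants. This settles $n=1$.

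For $n=2$, it suffices by symmetry to bound the subtree of a node $(B_0,R_0)$ whose $x_1$-side is shorter than $\eta$. Write $R_0=\{x:x_1\in J,\ f(x_1)\le x_2\le g(x_1)\}$, with $f$ convex and $g$ concave. Let $\mu(I)$ be the sum of their total variations on $I\cap J$, so that $\mu(J)\le8$. Descendants whose boxes $I\times I'$ satisfy $\mu(I)\ge\eta$ and $|I'|\ge\eta$ are polynomially many, by the argument for wide nodes with the measure $\mu\times{}$length. It remains to bound the subtree $\mathcal T$ of a descendant with $\mu(I)<\eta$.

Call lower and upper constraints on $x_2$ *floors* and *ceilings*. A cut generated after $R_0$ has $|\bar x_1-\hat x_1|<\eta$, hence $|\bar x_2-\hat x_2|>9\eta$, and its slope is less than $1/9$ in absolute value. Thus a new floor lies above $\hat x_2+8\eta$ throughout the box. It makes strictly redundant every earlier floor that varies by less than $\eta$, which in $\mathcal T$ includes $f$. The same holds for ceilings. Moreover, after a branching $x_2\ge\hat x_2$ the next cut is a floor, because $\bar x\in B$.

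We claim that a path in $\mathcal T$ branches $O(1)$ times on $x_1$. Disregard its first and last points $\hat x$, and the at most two branchings at endpoints of $J$. Any remaining point $\hat x$ at which the path branches on $x_1$ was computed as a vertex just after a cut, and the next cut leaves the polygon nonempty. So $\hat x$ cannot lie on both a floor and a ceiling.

Suppose it lies on floors only. Then the next cut is a floor. When $\hat x$ was computed, the only floor other than $f$ that could be active was the latest floor cut. Being a vertex, $\hat x$ therefore lies on the graph of $f$, which the next cut makes strictly redundant. This happens at most once for $f$, and likewise once for $g$, proving the claim.

A portion of $\mathcal T$ that branches only on $x_2$ has polynomial size, by packing the $x_2$-sides. Since a path crosses $O(1)$ such portions, $\mathcal T$ has polynomial size. ∎

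## 3. Lower bounds

We build a tree that repeatedly splits one very short coordinate, while all its branches repeat the same cutting-plane run in the other coordinates. The difficulty, visible in Proposition 2.3, is to make the master return a vertex in the interior of the short interval. We obtain such vertices by slightly tilting two cuts through a degenerate optimum.

### 3.1. Scripts

The following definition describes a run of Kelley's method [9] in which the objective is allowed to change.

**Definition 3.1.** A *script* of length $L$ in $\mathbb R^d$ consists of a polytope $Q_0$, nonconstant affine functions $\ell_1,\dots,\ell_L$, and linear objectives $\gamma_0,\dots,\gamma_{L-1}$, such that every $Q_i=\{w\in Q_{i-1}:\ell_i(w)\le0\}$ has nonempty interior. Let $V_i$ be the set of minimizers of $\gamma_i$ on $Q_i$. The script has *depth* $\delta$ if every $V_{i-1}$ is at distance at least $\delta$ from $\{\ell_i\le0\}$.

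A script comes with a list of *forks* $3\le i_1<\dots<i_T<L$, at least four apart. Cuts $i-2$ and $i-1$ of a fork $i$ are called *marked*. For each fork $i$ we require:

- (F1) $\gamma_{i-3}=\dots=\gamma_i$.
- (F2) $V_i$ is a single point $v$. Both marked cuts are tight at $v$, and $v$ remains the unique minimizer if either one of them is deleted.
- (F3) The marked cuts of earlier forks are slack on $V_{i-3}\cup V_{i-2}\cup V_i$.

### 3.2. From a script to a tree

**Proposition 3.2.** *Let $d=n-1\ge2$ and $\epsilon<1/(4n)$. Suppose a script in $\mathbb R^d$ has length $L$, depth $2\epsilon$, $T\ge1$ forks, and $Q_0\subseteq[-\frac1{8d},\frac1{8d}]^d$. Then there is an infeasible instance with $2L+1$ scenarios and the following properties.*

1. *For $c=0$ and a suitable choice of optimal vertices, every look-ahead rule creates at least $2^{T-1}$ nodes.*
2. *If all $\gamma_i$ are equal and this objective is used as $c$, the same holds for every choice of optimal vertices.*
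3. *In both cases, another choice of branching variables gives $2^n-1$ nodes.*
4. *Each scenario has a mixed-integer linear formulation with $O(1)$ variables and constraints.*

*Proof.* Write $x=(s,w)$ and $D=[-1,1]^d$. Take $X=[0,1]\times Q_0$ and the root box $[0,1]\times D$. Normalize $\|\nabla\ell_i\|=1$, and put $\beta=\epsilon/2$.

*The instance.* Level $0$ consists of the interval $[0,1]$, with split point $\beta$. Level $t\ge1$ consists of the $2^{t-1}$ equal intervals that subdivide $[0,\beta]$, each with its midpoint as split point. Let $A_t$ be the set of split points of level $t$, and let $A_{-1}=\emptyset$.

*Stage* $t$ consists of the cuts $i_t<i\le i_{t+1}$, where $i_0=0$ and $i_{T+1}=L$. The parameter $\tau>0$ will be taken sufficiently small, after all other data. For a cut $i$ of stage $t$, define the following subsets of the root box:

$$G_i=\begin{cases}\{\ell_i(w)\le0\}&\text{if $i$ is unmarked},\\ \{\ell_i(w)\le-\tau\}\cup\{s\in A_t,\ \ell_i(w)\le0\}&\text{if $i$ is marked},\end{cases}$$

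$$C_i^\pm=G_i\cup\big((A_{t-1}\pm\beta2^{-T})\times\partial D\big).$$

The scenarios, in order, are $C_0=[0,1]\times\partial D,\ C_1^+,\ C_1^-,\dots,C_L^+,\ C_L^-$. Since $C_0$ is at distance more than $1/2$ from $X$, the instance is infeasible and no incumbent is ever found.

Each scenario is a union of $O(1)$ products of a polytope with an interval or a finite arithmetic progression. This gives property 4. Writing $x=x'+4\zeta$, with $x'$ in the scenario set, $\zeta$ integer and $\|\zeta\|_\infty\le1/2$, makes the continuous relaxation contain the root box.

Call a set $\{s\}\times\partial D$ a *shield*. Every $w\in D$ is a convex combination of two points of $\partial D$ on any axis-parallel line through $w$. Consequently, step 2 cannot separate $\hat x=(\hat s,\hat w)$ using a scenario that has a shield in the current box with $|s-\hat s|\le\epsilon$. This remains true after branching at $\hat w$ on up to $d-1$ coordinates of $w$. In particular, it applies to $C_0$.

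*The invariant.* We show inductively that a node with box $I\times D$, where $I$ has level $t<T$ and split point $a$, adds the cuts of stage $t$ in order and then branches at $s=a$. An unmarked cut is added as $\ell_i(w)\le0$. A marked cut is added as

$$\ell_i(w)\le-\tau\,\frac{s-a}{e-a},\tag{3.1}$$

where $e$ is an endpoint of $I$.

In the case $c=0$, we let the master return a vertex minimizing $\gamma_i(w)$ when $i$ cuts are present. In the other case it does so automatically. The right-hand sides in (3.1) tend to zero uniformly with $\tau$, and $Q_i$ has nonempty interior. So the $w$-components of all minimizers of $\gamma_i$ over $R$ approach $V_i$ as $\tau\to0$. Only finitely many conditions on $\tau$ will be needed.

*Generation of a cut.* Suppose cuts $1,\dots,i-1$ are present and $i$ belongs to stage $t$. For small $\tau$, the point $\hat x$ is within $\epsilon$ of $G_j\cap B$ for every $j<i$, and farther than $\epsilon$ from $\{\ell_i\le0\}$.

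If $t=0$, both sets $C_i^\pm$ equal $G_i$. If $t\ge1$, one of them has a shield in $B$ and cannot be separated, because $|I|\le\beta$. The other coincides with $G_i$ in $B$. Hence step 2 projects $\hat x$ onto $\operatorname{Conv}(G_i\cap B)$.

The projection of $\hat w$ onto $\{\ell_i\le0\}$ lies in the interior of $D$, because this halfspace meets $Q_0$. An unmarked cut is therefore added as claimed.

Suppose $i$ is marked and $\hat s=e$ is an endpoint of $I$. The halfspace (3.1) contains $G_i\cap B$. Projecting $\hat x$ onto this halfspace moves $s$ from $e$ toward $a$, by an amount that tends to zero with $\tau$. The projection is thus a convex combination of points $(e,w')$ and $(a,w'')$ of $B$ with $\ell_i(w')=-\tau$ and $\ell_i(w'')=0$. It belongs to the hull, and the generated cut is (3.1).

*The two marked cuts.* Let $i=i_{t+1}$. When $i-3$ cuts are present, all earlier marked cuts are slack at $\hat x$, by (F3). No other constraint involves $s$, apart from its bounds. Since $\hat x$ is a vertex, $\hat s$ is an endpoint $e$ of $I$, and cut $i-2$ is generated from there.

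The next solution is at the opposite endpoint $e'$. Otherwise, by (F3), we could move its $s$-coordinate slightly toward $e'$ and obtain a minimizer at which cut $i-2$ is slack. By (F1), this point would also have been a minimizer before that cut was added. But all such minimizers violate the cut. Thus cut $i-1$ is generated from $e'$, and the two right-hand sides in (3.1) have opposite signs whenever $s\ne a$.

*The fork.* After cut $i$, the point $(a,v)$ is feasible, by (F3). Any feasible $(s,w)$ satisfies the unmarked cuts and at least one of $\ell_{i-2}(w)\le0$ and $\ell_{i-1}(w)\le0$. That inequality is strict if $s\ne a$. Deleting the earlier marked cuts, which are slack at $v$, does not affect (F2). Hence $(a,v)$ is the unique minimizer, and $\hat x=(a,v)$.

This point belongs to $G_j$ for all $j\le i$. Every other scenario has a shield in $B$ within $\epsilon$ of $s=a$. So the algorithm branches, and no coordinate of $w$ is effective.

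On the other hand, $\hat x$ is farther than $\epsilon$ from both sets $C_{i+1}^\pm$. In each child of the split $s=a$, one of these sets has no shield, and its hull lies in $\{\ell_{i+1}\le0\}$. Thus $s$ is the only effective candidate. This completes the induction, and all $2^{T-1}$ intervals of level $T$ occur in the tree.

*The small tree.* At the first fork, branch instead on $w_1,\dots,w_d$ in turn. No cut is generated until the last of these branchings has been made. In each of the $2^d$ resulting boxes, $C_0$ yields a cut

$$\sum_j\sigma_j(w_j-v_j)/b_j\ge1,$$

where $\sigma_j=\pm1$ and $b_j\ge1-\frac1{8d}$ is the length of the $w_j$-side. This cut excludes all of $X$. ∎

### 3.3. Scripts with many forks

Write points of $\mathbb R^d$ as $(p,q)\in\mathbb R^{d-1}\times\mathbb R$. A script is *conic* if every objective is $q$, its initial polytope is $\{\|p\|_\infty\le q\le5\}$, and every cut has the form

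$$q\ge f(p),\qquad f\text{ affine},\quad|f(0)|\le4,\quad\|\nabla f\|\le4.\tag{3.2}$$

Since $(0,4)$ is always feasible, all minimizers lie in $Z=[-4,4]^d$.

We combine two operations. The first places copies of a script in separate caps of nested spheres. Caps are the basis of the classical bad example for Kelley's method [12, Section 3.3], and a recursion over caps and spherical shells is used in [1] to construct point sets with many convex layers.

**Lemma 3.3.** *Suppose a conic script in $\mathbb R^d$, $d\ge2$, has length $L$, depth $\delta\le1$ and $T$ forks. For small $g>0$, there are $M=\Theta(g^{-(d+1)/2})$ and a script with $Q_0=[-1,1]^d$, length $O(ML)$, depth $\Omega(g\delta)$, $MT$ forks and $O(M)$ changes of objective. All its cuts are valid for the ball of radius $1/4$ about the origin.*

*Proof.* Choose a maximal $10\sqrt g$-separated set of nonnegative unit vectors $u$. List the pairs $(r,u)$ with $r\in\{1-g,1-2g,\dots\}\cap[1/2,1]$ in order of nonincreasing $r$, and let $M$ be their number. For each pair choose a linear isometry $U:\mathbb R^{d-1}\to u^\perp$, and put

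$$\Phi(p,q)=(r-\theta^2gq)\,u+\theta\sqrt g\,Up.$$

Fix $\theta\le1/12$, depending only on $d$, so that every $w\in\Phi(Z)$ satisfies $\|w\|\le r+g/4$ and $\|w-ru\|\le\sqrt g$.

The image of (3.2) under $\Phi$ is

$$u^\top w+\theta^2g\,f\big(U^\top w/(\theta\sqrt g)\big)\le r.\tag{3.3}$$

Let $\|w\|\le1$ and $\rho=\|U^\top w\|$. The left side of (3.3) is at most

$$\|w\|-\rho^2/2+4\theta^2g+4\theta\sqrt g\,\rho\ \le\ \|w\|-\rho^2/3+g/4.$$

This is less than $r$ when $\|w\|\le1/4$. It is also less than $r$ on the set $\Phi'(Z)$ of any later pair $(r',u')$. For $r'\le r-g$ this is immediate. For $r'=r$ it follows from $\rho\ge r\|u-u'\|/\sqrt2-\sqrt g\ge2\sqrt g$. Thus each $\Phi(Z)$ lies in the interior of $Q_0$ and strictly satisfies all inequalities (3.3) of earlier pairs.

Process the pairs in order. First add the images of the $2d-2$ inequalities $q\ge\pm p_j$, using before each one the objective that maximizes its violation. The point $(\pm e_j,0)\in Z$, where $e_j$ is a coordinate vector, violates that inequality by distance $1/\sqrt2$ and satisfies the others. The smallest singular value of $\Phi$ is $\theta^2g$, so these cuts have depth $\Omega(g)$.

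Then add the images of the cuts of the given script, with objective $-u^\top w$. The sets of minimizers are the $\Phi(V_i)$, and all constraints from earlier pairs are slack on them. So (F1)–(F3) are preserved, and the depth is at least $\theta^2g\delta$. ∎

The second operation uses one more coordinate to turn each change of objective into a cut.

**Lemma 3.4.** *Suppose a script has $Q_0=[-1,1]^d$, depth $\delta$, and cuts valid for the ball of radius $1/4$ about the origin. Suppose its objectives form $m$ constant blocks. Then there is a conic script in $\mathbb R^{d+1}$ with $m$ more cuts, the same number of forks, and depth $\Omega(\min\{\delta,1/m\})$.*

*Proof.* Use coordinates $(p,q)\in\mathbb R^d\times\mathbb R$, and put $w=p/q$. The cube corresponds to $q\ge\|p\|_\infty$. Each cut can be written $a^\top w\le1$ with $1/\sqrt d\le\|a\|\le4$. Replace it by $q\ge a^\top p$.

At the start of block $j$, with objective $\gamma$, insert the cut

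$$q\ge1+j/m+\kappa\gamma(p),$$

where $\kappa>0$ is such that $|\kappa\gamma|\le1/(20m)$ on the cube. For $q>0$ this reads

$$q\ge q_j(w):=\frac{1+j/m}{1-\kappa\gamma(w)},$$

and $|q_j(w)-1-j/m|\le1/(4m)$. The inserted cut therefore dominates the earlier inserted cuts. It has depth $\Omega(1/m)$ at the preceding minimizers, including the origin when $j=1$.

During block $j$, minimizing $q$ amounts to minimizing $\gamma(w)$, and the minimizers are the points $q_j(w)(w,1)$ with $w\in V_i$. This correspondence also holds when a marked cut is deleted, so the forks are preserved. Finally, the violation $q_j(w)(a^\top w-1)$ of the next cut is $\Omega(\delta)$. ∎

**Proposition 3.5.** *For every $d\ge2$ and small $\delta>0$, there are in $\mathbb R^d$:*

1. *a conic script of depth $\Omega(\delta)$ with $\Theta(\delta^{-(d+1)/3})$ forks;*
2. *a script of depth $\Omega(\delta)$ with $Q_0=[-1,1]^d$ and $\Theta(\delta^{-(d+1)/2})$ forks.*

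*In both cases the length is proportional to the number of forks.*

*Proof.* For the first statement, begin with $d=2$. For $H=\delta,2\delta,\dots,\lfloor1/\delta\rfloor\delta$, add the four cuts

$$q\ge H-\tfrac\delta2+\tfrac p2,\qquad q\ge H+\tfrac p2,\qquad q\ge H+\tfrac p4,\qquad q\ge H-p.$$

Starting from $(0,H-\delta)$, the successive unique minimizers are

$$\big(-\tfrac\delta3,H-\tfrac{2\delta}3\big),\quad\big(-\tfrac{2\delta}3,H-\tfrac\delta3\big),\quad\big(-\tfrac{4\delta}5,H-\tfrac\delta5\big),\quad(0,H).$$

Each cut is violated vertically by at least $\delta/6$. The second and third cuts satisfy (F2), and they are slack at the minimizers for all larger $H$. So every fourth index, except the last, is a fork.

To pass from $d$ to $d+1$, put $g=\delta^{2/(d+1)}$ and take the conic script in $\mathbb R^d$ with parameter $\delta/g$. Apply Lemma 3.3, in which $M=\Theta(1/\delta)$, and then Lemma 3.4. The depth is $\Omega(\delta)$, and the number of forks has order

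$$\delta^{-1}(\delta/g)^{-(d+1)/3}=\delta^{-(d+2)/3}.$$

For the second statement, apply Lemma 3.3 with $g=\delta$ to a fixed conic script in $\mathbb R^d$ having at least one fork. ∎

### 3.4. Worst-case size of the tree

The preceding results combine into our main theorem.

**Theorem 3.6.** *Fix $n\ge3$ and consider Algorithm 2.1 under Assumptions 1 and 2, with any node selection.*

1. *Every tree has at most $2^{O(\epsilon^{-n/2})}$ nodes.*
2. *For every small $\epsilon$, there are an instance with $c=0$ and a choice of optimal vertices for which every look-ahead rule creates $2^{\Omega(\epsilon^{-n/2})}$ nodes.*
3. *For every small $\epsilon$, there is an instance on which every look-ahead rule creates $2^{\Omega(\epsilon^{-n/3})}$ nodes, for every choice of optimal vertices.*

*The instances in parts 2 and 3 are infeasible and have $\epsilon^{-O(1)}$ mixed-integer linear scenarios, each with $O(1)$ variables and constraints. Other choices of branching variables solve them with $2^n-1$ nodes.*

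*Proof.* Part 1 is Proposition 2.2. For the rest, take the scripts of Proposition 3.5 with $d=n-1$, and scale them by $1/(40d)$. If $\delta$ is a sufficiently large constant multiple of $\epsilon$, they have depth $2\epsilon$, and Proposition 3.2 applies. ∎

## 4. A safeguarded branching strategy

The large trees come from splitting intervals much shorter than $\epsilon$. In the spirit of the safeguards discussed in [2], redefine a candidate in step 3 as a variable whose value is at least $\epsilon/(2n)$ from both bounds. Any rule, including look-ahead, may choose among these candidates.

**Proposition 4.1.** *With this safeguard, every tree has at most $2(4n/\epsilon)^n$ nodes, and every accepted point is $(\sqrt n+1)\epsilon$-feasible. If the instance is feasible, the returned point costs at most the optimal value. Conversely, for every small $\epsilon$, some instance with two scenarios needs $\Omega(\epsilon^{-n})$ nodes under every branching rule, with or without the safeguard.*

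*Proof.* Every side that has been split has length at least $\epsilon/(2n)$. Hence there are at most $(4n/\epsilon)^n$ leaves. The statement on cost follows from the validity of the cuts.

Suppose there is no candidate. Then some corner $v$ of $B$ has $\|\hat x-v\|_1\le\epsilon/2$. The function $\|x-v\|_1$ is affine on $B$, and $\operatorname{Conv}(C_k\cap B)$ has a point within $\epsilon$ of $\hat x$. So some $x\in C_k\cap B$ satisfies $\|x-v\|_1\le\sqrt n\,\epsilon+\|\hat x-v\|_1$. Therefore

$$\|x-\hat x\|\le\sqrt n\,\epsilon+2\|\hat x-v\|_1\le(\sqrt n+1)\epsilon.$$

For the converse, let $X=[-1,1]^n$. Let $C_1$ and $C_2$ be the even and odd points of a cubic grid in $X$ with spacing $3(\sqrt n+1)\epsilon$. No point is accepted. Since $R$ always contains $\operatorname{Conv}(C_1\cap B)\cap\operatorname{Conv}(C_2\cap B)$, this intersection is empty at every leaf.

A box containing two even points contains either an odd point on the segment between them, or a grid square, whose diagonals cross. In both cases the hulls meet. Each leaf therefore contains at most one of the $\Omega(\epsilon^{-n})$ even points. ∎

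## 5. Conclusions and future work

In the model studied here, with $n\ge3$, the best rule needs $N=\Theta(\epsilon^{-n})$ nodes in the worst case, whereas unguarded look-ahead can need $2^{\Theta(\sqrt N)}$. This happens even though every branching in the constructed subtree makes the master solution separable in both children. A test on the distance to the bounds removes the exponential growth.

Two questions remain open. For a fixed tie-breaking rule in the master, such as the lexicographic one, our bounds place the exponent between $n/3$ and $n/2$ without determining it. Also, our instances vary with $\epsilon$, and we do not know whether a single mixed-integer linear instance can produce superpolynomial growth as $\epsilon\to0$.
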